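# Spectral representations of kernel interpolators that are optimal in the uniform norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** — The optimal interpolator of a kernel-based problem can be expanded in the eigenfunctions of an integral operator, which depends on a freely chosen measure. For every continuous kernel on a compact data set, we construct one measure that controls all truncations of this expansion in the uniform norm. For all $n\le m$, the error with $m$ terms is at most $C_\varepsilon\big(\frac{m+1}{m+1-n}\big)^{1/2+\varepsilon}$ times that of the best method using $n$ arbitrary linear measurements. The exponent $1/2$ cannot be lowered; for discretization the sharp exponent is known to be $1$. If the measure must have a density, a logarithmic loss appears, which we characterize exactly.

**Résumé.** — Pour tout noyau continu sur un compact, nous construisons une mesure dont toutes les troncatures spectrales sont quasi optimales en norme uniforme. Nous déterminons le meilleur exposant possible, ainsi que la perte subie lorsque la mesure doit avoir une densité.

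## Contents

1. Introduction
2. Optimal interpolation and spectral truncation
3. Problem adapted measures
4. Uniform approximation of the optimal interpolator
5. Finite case: sharpness of the exponent
6. Application to Gaussian process models
7. Example of a logarithmic loss

## 1. Introduction

This article concerns kernel interpolation of infinitely many data, such as the values of a function on a boundary. Gauthier and Bay [5, Theorem 4.1] parameterize the data by a measured space $(\mathcal S,\nu)$ and expand the optimal interpolator in the eigenfunctions of the associated integral operator. They bound the truncation error in $L^2(\nu)$ and show that truncation is optimal for the mean square error integrated against $\nu$. This criterion depends on the auxiliary measure, and it does not control the worst violation of the data. The choice of the parameterization is discussed only qualitatively [5, Section 4.3].

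We show that $\nu$ can always be chosen so that the same expansion converges uniformly on the data, at the best possible speed. The benchmark is the width $c_n$, which is the least worst-case uniform error of a method using $n$ linear measurements. Throughout, we write
$$\varrho_{m,n}=\frac{m+1}{m+1-n},\qquad 0\le n\le m .$$

Uniform bounds for spectral projections and the related sampling methods usually rest on assumptions about the size of the eigenfunctions; see [4, 10, 17]. Eigenvalues and effective dimensions maximized over measures or designs are studied in [7, 19]. For general kernels, the strongest comparisons with $c_n$ that we know concern discretization, that is, interpolation at finitely many points. After [3, 14], Neumayer and Ullrich [15, Theorem 1.1] proved that, for every bounded kernel and $m\ge n\ge1$, the least uniform error with $m$ points is at most $\varrho_{m,n}c_n$. They also proved that no smaller factor is valid for all kernels.

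Our main result (Theorem 4.1) gives spectral truncation the factor $C_\varepsilon\varrho_{m,n}^{1/2+\varepsilon}$, with one measure for all $m$ and $n$ and no assumption on the eigenfunctions. When $\varrho_{m,n}$ is large, no discretization can offer this guarantee. The exponent $1/2$ is the best possible (Theorem 5.1). If one may only multiply a given measure by a density, the squared error can be bounded with a factor of order $\ell_{m+1}\varrho_{m,n}$, for a nondecreasing sequence $(\ell_k)$, exactly when $\sum_k 1/(k\ell_k)<\infty$ (Theorems 4.2 and 7.1).

Section 2 fixes the framework. Section 3 builds measures adapted to one truncation order, and Section 4 combines them. The lower bound for arbitrary measures is proved in Section 5 by a random construction on a finite set. Section 6 translates the results to Gaussian conditioning, and Section 7 contains the lower bound for densities.

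## 2. Optimal interpolation and spectral truncation

### 2.1. Framework

Let $\mathcal H$ be a real Hilbert subspace of a locally convex space $E$, with Hilbert kernel $T_{\mathcal H}$, inner product $(\cdot|\cdot)$ and norm $\|\cdot\|$. Let $\mathcal S$ be a compact metric space and $\gamma:\mathcal S\to E'$ a parameterization of the data. We assume that
$$s\longmapsto K_s=T_{\mathcal H}\gamma s\in\mathcal H\quad\text{is continuous.}$$
This covers point values for any continuous kernel on a compact set, as well as the Dirichlet and Neumann data of [5, Section 7].

Put $M=\operatorname{span}\gamma(\mathcal S)$, and let $\mathcal H_M$ be the closed span of the $K_s$. The optimal interpolator of $\varphi\in\mathcal H$ is the orthogonal projection $P_{\mathcal H_M}\varphi$. For $h\in\mathcal H$ and a finite Borel measure $\nu$ on $\mathcal S$, write
$$h(s)=\langle h,\gamma s\rangle_{E,E'}=(h|K_s),\qquad \|h\|_\infty=\max_s|h(s)|,\qquad \|h\|_\nu^2=\int h^2\,d\nu .$$

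The operator $L_\nu=\int K_s\otimes K_s\,d\nu(s)$ on $\mathcal H_M$ is positive and of trace class. Its eigenvalues are $\lambda_1(\nu)\ge\lambda_2(\nu)\ge\cdots$, completed by zeros in finite dimension. We call $\nu$ *admissible* if $L_\nu$ is injective, which means that $(\gamma,\nu)$ defines a regular embedding in the sense of [5].

For admissible $\nu$, let $(\sqrt{\lambda_j}\phi_j)$ be an orthonormal eigenbasis of $\mathcal H_M$. Theorem 4.1 of [5] states that
$$P_{\mathcal H_M}\varphi=\sum_j\phi_j\int_{\mathcal S}\phi_j(s)\varphi(s)\,d\nu(s),\qquad\varphi\in\mathcal H. \tag{2.1}$$
Let $P_m\varphi$ be the sum of the first $m$ terms. When eigenvalues are multiple, all our results hold for every choice of the eigenbasis.

### 2.2. Error terms

The uniform truncation error is
$$\mathcal E_m(\nu)=\sup_{\|\varphi\|\le1}\|P_{\mathcal H_M}\varphi-P_m\varphi\|_\infty=\max_s\Big(\sum_{j>m}\lambda_j\phi_j(s)^2\Big)^{1/2}. \tag{2.2}$$
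It is the supremum of $\|h\|_\infty$ over the $h$ in the unit ball of $\mathcal H_M$ that are orthogonal to $\phi_1,\dots,\phi_m$. These $h$ satisfy
$$\|h\|_\nu^2\le\lambda_{m+1}(\nu). \tag{2.3}$$

The benchmark is
$$c_n=\inf_{\dim V\le n}\ \max_s\operatorname{dist}(K_s,V),$$
where $V$ runs over subspaces of $\mathcal H_M$. It equals the least worst-case uniform error, over the unit ball of $\mathcal H$, of a linear approximation of rank at most $n$. Nonlinear reconstruction from $n$ linear measurements does no better [15, Proposition 4.2]. By compactness, $c_n\to0$.

The *spectral error term* of [5] is, by Ky Fan's principle,
$$\tau_n(\nu)=\sum_{j>n}\lambda_j(\nu)=\min_{\dim V\le n}\int\operatorname{dist}(K_s,V)^2\,d\nu(s). \tag{2.4}$$
This gives Ismagilov's inequality $\tau_n(\nu)\le\nu(\mathcal S)c_n^2$ (see [6]). For $k\ge1$, define
$$\theta_k(\nu)=\min_{0\le n<k}\frac{\tau_n(\nu)}{k-n},\qquad \theta_k^*=\sup_{\mu(\mathcal S)=1}\theta_k(\mu).$$
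The quantity $\theta_k(\nu)$ is nonincreasing in $k$. By (2.4), it is nondecreasing and positively homogeneous in $\nu$. For $n<k$,
$$\lambda_k(\nu)\le\theta_k(\nu)\le\frac{\nu(\mathcal S)c_n^2}{k-n}. \tag{2.5}$$
Finally, since $\sum_j\lambda_j/(\lambda_j+t)\le n+\tau_n/t$ for every $n$,
$$\operatorname{tr}L_\nu(L_\nu+t)^{-1}\le k\qquad\text{whenever }t>\theta_k(\nu). \tag{2.6}$$

## 3. Problem adapted measures

### 3.1. Measures with few atoms

The next lemma is a regularized form of a known exchange argument for determinant-maximizing designs; compare [9, 2, 15].

**Lemma 3.1.** — *For every $k\ge1$ there are $s_1,\dots,s_{2k-1}\in\mathcal S$, not necessarily distinct, such that*
$$\|h\|_\infty^2\le\sum_{a=1}^{2k-1}h(s_a)^2+2k\theta_k^*\|h\|^2,\qquad h\in\mathcal H_M. \tag{3.1}$$

*Proof.* — Fix $t>\theta_k^*$ and choose the points to maximize
$$\det\Big(I+\frac1{2kt}\sum_{a<2k}K_{s_a}\otimes K_{s_a}\Big).$$
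Add an arbitrary point $s_{2k}=s$. Let $\mu$ be the empirical probability measure of the $2k$ points, and put $B=2k(L_\mu+t)$ and $x_a=(K_{s_a}|B^{-1}K_{s_a})$.

Deleting the $a$-th point multiplies the determinant of the enlarged design by $1-x_a$. By maximality, $x_{2k}$ is the smallest of the $x_a$. Their sum is at most $k$ by (2.6), so $x_{2k}\le1/2$. The Cauchy–Schwarz inequality gives
$$h(s)^2\le\tfrac12(Bh|h)=\tfrac12\Big(h(s)^2+\sum_{a<2k}h(s_a)^2+2kt\|h\|^2\Big).$$
This is (3.1) with $t$ in place of $\theta_k^*$. Let $t\downarrow\theta_k^*$ and use the compactness of $\mathcal S^{2k-1}$. □

### 3.2. Measures with a density

**Lemma 3.2.** — *Let $\nu_0$ be a probability measure with support $\mathcal S$. For every $k\ge1$ there are probability measures $\mu,\mu'\ll\nu_0$ such that $\theta_k(\mu')\ge\theta_k^*/2$ and*
$$\|h\|_\infty^2\le8k\big(\|h\|_\mu^2+\theta_k^*\|h\|^2\big),\qquad h\in\mathcal H_M .$$

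*Proof.* — Around each point $s_a$ of Lemma 3.1, choose a ball on which $\|K_s-K_{s_a}\|\le\delta$. Let $\mu$ be the average of the normalized restrictions of $\nu_0$ to these balls. Then (3.1) gives
$$\|h\|_\infty^2\le4k\|h\|_\mu^2+(4k\delta^2+2k\theta_k^*)\|h\|^2 .$$
If $\theta_k^*>0$, take $\delta^2=\theta_k^*$. Otherwise $\lambda_k(\nu_0)=0$, so $\mathcal H_M$ is finite dimensional, and $4k\delta^2\|h\|^2\le\frac12\|h\|_\infty^2$ for small $\delta$. The required inequality follows in both cases.

The functions $s\mapsto\operatorname{dist}(K_s,V)^2$ are uniformly bounded and equicontinuous. By (2.4), $\theta_k$ is therefore weakly continuous. Absolutely continuous probability measures are weakly dense among all probability measures, which provides $\mu'$. □

## 4. Uniform approximation of the optimal interpolator

### 4.1. One measure for all truncation orders

We superpose the designs of Lemma 3.1 with slowly decreasing geometric weights. The coarse designs are heavy, but their small rank limits their effect on later eigenvalues.

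**Theorem 4.1.** — *For every $\varepsilon\in(0,1]$ there is an admissible probability measure $\nu$ for which the representation (2.1) satisfies, for all $0\le n\le m$ and all $\varphi\in\mathcal H$,*
$$\|P_{\mathcal H_M}\varphi-P_m\varphi\|_\infty^2\le\frac{260}{\varepsilon}\Big(\frac{m+1}{m+1-n}\Big)^{1+\varepsilon}c_n^2\,\|\varphi\|^2. \tag{4.1}$$
*In particular, for $\varepsilon=1$, we have $c_{2n}\le\mathcal E_{2n}(\nu)\le33\,c_n$ for all $n$.*

*Proof.* — For $i\ge0$, apply Lemma 3.1 with $k=2^i$ and put $\mu_i=2^{-i-1}\sum_a\delta_{s_a}$. This measure has mass at most $1$ and fewer than $2^{i+1}$ atoms. Set
$$\nu=\sum_{i\ge0}2^{-\varepsilon i}\mu_i .$$
Normalization does not affect $P_m$, so we work with this finite measure. For every $i$ and $h\in\mathcal H_M$,
$$\|h\|_\infty^2\le2^{i+1}\big(2^{\varepsilon i}\|h\|_\nu^2+\theta^*_{2^i}\|h\|^2\big). \tag{4.2}$$
By (2.5), $2^i\theta^*_{2^i}\le2c_{2^{i-1}}^2\to0$. Hence $\|h\|_\nu=0$ implies $\|h\|_\infty=0$, and $\nu$ is admissible.

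Fix $n\le m$ and put $q=m+1-n$. Let $i_0$ be the least nonnegative integer with $2^{i_0}>q/8$. The measures $\mu_i$ with $i<i_0$ have altogether $b\le q/2$ atoms: either $i_0=0$ and $b=0$, or $b<2^{i_0+1}\le q/2$. Since $1-2^{-\varepsilon}\ge\varepsilon/2$, the remainder $\nu'=\sum_{i\ge i_0}2^{-\varepsilon i}\mu_i$ has mass at most $(2/\varepsilon)(8/q)^\varepsilon$.

The operator $L_\nu-L_{\nu'}$ has rank at most $b$. The min-max principle and (2.5) give
$$\lambda_{m+1}(\nu)\le\lambda_{m+1-b}(\nu')\le\frac{\nu'(\mathcal S)c_n^2}{q-b}\le\frac4\varepsilon\Big(\frac8q\Big)^{\varepsilon}\frac{c_n^2}{q}.$$
Now choose $i$ with $m+1\le2^i<2(m+1)$. Then $\theta^*_{2^i}\le c_n^2/q$, and (2.3) and (4.2) yield
$$\mathcal E_m(\nu)^2\le4\varrho_{m,n}\Big(\frac4\varepsilon(16\varrho_{m,n})^\varepsilon+1\Big)c_n^2\le\frac{260}\varepsilon\varrho_{m,n}^{1+\varepsilon}c_n^2 .$$
The last assertion follows from $\varrho_{2n,n}<2$ and the definition of $c_{2n}$. □

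### 4.2. Change of density

The preceding measure is atomic. One may prefer to reweight a natural measure, in the spirit of Lewis's change of density [12]. Mixing densities over dyadic scales with summable weights is a device used in [11]. The auxiliary measures $\mu'$ of Lemma 3.2 let us state the bound in terms of the spectral error term of $\nu$ itself. We thus obtain a uniform version of [5, (4.4)].

**Theorem 4.2.** — *Let $(\ell_k)_{k\ge1}$ be positive and nondecreasing, with $\sum_k1/(k\ell_k)<\infty$. Let $\nu_0$ be a probability measure with support $\mathcal S$. There is a probability measure $\nu=w\nu_0$, with $w\ge1/2$, such that*
$$\|h\|_\infty^2\le Ck\ell_k\big(\|h\|_\nu^2+\theta_k(\nu)\|h\|^2\big),\qquad h\in\mathcal H_M,\ k\ge1, \tag{4.3}$$
*and, for all $0\le n\le m$,*
$$\mathcal E_m(\nu)^2\le2C\ell_{m+1}\varrho_{m,n}\,\tau_n(\nu)\le2C\ell_{m+1}\varrho_{m,n}\,c_n^2. \tag{4.4}$$
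*The constant $C$ depends only on $(\ell_k)$.*

*Proof.* — By Cauchy condensation, $\Lambda=\sum_{i\ge0}1/\ell_{\lceil2^{i-1}\rceil}$ is finite. Put $w_i=1/(\Lambda\ell_{\lceil2^{i-1}\rceil})$. Take $\mu_i,\mu_i'$ from Lemma 3.2 at order $2^i$, and set
$$\nu=\tfrac12\nu_0+\tfrac14\sum_{i\ge0}w_i(\mu_i+\mu_i').$$
Then $\|h\|_{\mu_i}^2\le4\|h\|_\nu^2/w_i$ and $\theta^*_{2^i}\le8\theta_{2^i}(\nu)/w_i$. If $2^{i-1}<k\le2^i$, it follows that
$$\|h\|_\infty^2\le\frac{64\cdot2^i}{w_i}\big(\|h\|_\nu^2+\theta_k(\nu)\|h\|^2\big).$$
This proves (4.3) with $C=128\Lambda$. For (4.4), take $k=m+1$ and use (2.3) together with $\lambda_{m+1}(\nu)\le\theta_{m+1}(\nu)\le\tau_n(\nu)/(m+1-n)$. □

For this measure, the series (2.1) also converges uniformly for data that are too rough to come from $\mathcal H$. An embedding of this kind is a hypothesis in [4].

**Corollary 4.3.** — *Suppose that $c_n=O(n^{-r})$ with $r>0$. Put $\beta=2r+1$ and let $1/\beta<\alpha\le1$. Take $\nu$ from Theorem 4.2 with $\ell_k=\log^2(ek)$. If $f\in L^2(\nu)$ has coefficients $f_j=\int f\phi_j\,d\nu$ with $\sum_jf_j^2/\lambda_j^\alpha<\infty$, then*
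$$\sup_s\sum_{j>m}|f_j\phi_j(s)|=O\big(m^{(1-\alpha\beta)/2}\log m\big).$$

*Proof.* — By (2.5), $\lambda_k\le\theta_k(\nu)\le t_k:=Ak^{-\beta}$ for some $A$. Applying (4.3) to $h=(L_\nu+t_k)^{-1}K_s$ gives
$$\sum_j\frac{\lambda_j\phi_j(s)^2}{\lambda_j+t_k}\le Ck\ell_k .$$
The indices with $t_{2k}<\lambda_j\le t_k$ therefore contribute at most $4Ck\ell_{2k}t_k^\alpha$ to $\sum_j\lambda_j^\alpha\phi_j(s)^2$. Summing over $k=m,2m,4m,\dots$ gives $\sum_{j>m}\lambda_j^\alpha\phi_j(s)^2=O(m^{1-\alpha\beta}\log^2m)$, uniformly in $s$. The Cauchy–Schwarz inequality concludes. □

### 4.3. Comparison with arbitrary orthonormal bases

Truncations of a single series use nested subspaces. The next statement shows that nesting alone costs at most a factor $2$. The lower bounds of Sections 5 and 7 therefore come from the requirement that the basis diagonalize some $L_\nu$. The proof combines the doubling technique of incremental approximation [13] with an inequality for products of projections used by Sen [18].

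**Proposition 4.4.** — *There is an orthonormal basis $(g_j)$ of $\mathcal H_M$ such that $\max_s\sum_{j>n}g_j(s)^2\le4c_n^2$ for all $n\ge0$.*

*Proof.* — For $i\in\mathbb Z$, let $n_i$ be the least $n$ with $c_n^2<2^{-i}$. Choose an orthogonal projection $\Pi_i$ in $\mathcal H_M$, of rank at most $n_i$, with $\|K_s-\Pi_iK_s\|^2\le2^{-i}$ for all $s$. The identity
$$\|x-\Pi y\|^2=\|x-\Pi x\|^2+\|\Pi(x-y)\|^2$$
gives by induction $\|K_s-\Pi_l\cdots\Pi_iK_s\|^2\le\sum_{a=i}^l2^{-a}\le2^{1-i}$.

Along a diagonal subsequence $l\to\infty$, the contractions $\Pi_l\cdots\Pi_i$ converge weakly to operators $R_i$ satisfying $R_i=R_{i+1}\Pi_i$. Their ranges $V_i$ are nested, with $\dim V_i\le n_i$ and $\operatorname{dist}(K_s,V_i)^2\le2^{1-i}$. Their union is thus dense in $\mathcal H_M$.

Take an orthonormal basis adapted to this chain. Its first $n$ vectors span a space containing every $V_i$ with $c_n^2<2^{-i}$. The largest such $i$ gives the result; if $c_n=0$, let $i\to\infty$. □

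## 5. Finite case: sharpness of the exponent

### 5.1. Statement and notations

In this section $\mathcal S=\{1,\dots,N\}$, the data are point values, and $\mathcal H$ is $\mathbb R^N$ with an inner product to be chosen. The admissible measures are those with positive weights $\nu_1,\dots,\nu_N$.

**Theorem 5.1.** — *There is an absolute constant $c>0$ with the following property. For every large multiple $N$ of $4$, there is a kernel on $\{1,\dots,N\}$ such that every admissible $\nu$ satisfies*
$$\mathcal E_n(\nu)\ge c\sqrt{\frac N{\log N}}\;c_n>0\qquad\text{for some }n\in[N/2,3N/4].$$
*Consequently, the exponent $1+\varepsilon$ in (4.1) cannot be replaced by a number less than $1$, with any constant independent of the kernel.*

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean structure, $e_a$ for the coordinate vectors, and $Q(x)=\langle Qx,x\rangle$ for a positive semidefinite matrix $Q$. Two classical facts are needed.

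*Kashin's theorem* ([8], [16, Chapter 6]). There is $\kappa\in(0,1)$ such that, with probability tending to $1$, all vectors $p$ in a uniformly random subspace of $\mathbb R^N$ of dimension $3N/4$ satisfy
$$\|p\|_1\ge\kappa\sqrt N\,|p|. \tag{5.1}$$

*Jacobi's formula* (see [1]). Let $U$ be an $N\times n$ matrix whose maximal minors $\det U_A$ are all nonzero. The $L^2(\nu)$-orthogonal projection onto its range is the convex combination of the interpolation projections at the $n$-point sets $A$, with weights proportional to $(\det U_A)^2\prod_{a\in A}\nu_a$.

### 5.2. A random vector

Put
$$B=\lceil3200\kappa^{-2}\log N\rceil,\qquad r=\lceil4B/\kappa^2\rceil,\qquad \beta=500\kappa^{-2}\sqrt{N/B},$$
and $D=\beta B+2\sqrt{rN}$. Thus $D=O(\sqrt{N\log N})$. Consider
$$y=g+\beta z,\qquad z=\sum_{l=1}^B\sigma_le_{a_l}, \tag{5.2}$$
where $g$ is a standard Gaussian vector, the $a_l$ are uniform indices, the $\sigma_l$ are uniform signs, and all are independent.

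**Lemma 5.2.** — *Let $N$ be large, and let $Q$ be positive semidefinite, of rank at least $N/2$, with range satisfying (5.1). With probability at least $1-N^{-24}$, there is a vector $x$ such that*
$$\|y-x\|_1\le D\quad\text{and}\quad Q(x)\le Q(y)/16. \tag{5.3}$$

*Proof.* — Let $\Pi$ project onto $r$ leading eigenvectors of $Q$. Form $\tilde Q\le Q$ by lowering the first $r$ eigenvalues to the $r$-th one. The range is unchanged. Rescale $Q$ so that $\operatorname{tr}\tilde Q=N$; then $\|\tilde Q\|\le N/r$. We take $x=g-\Pi g$.

For a standard normal variable $\xi$ and $0\le t\le1/4$, we have $\mathbb Ee^{t\xi^2}\le e^{2t}$. By Markov's inequality, each of the bounds $\tilde Q(g)\le4N$ and $|\Pi g|^2\le4r$ fails with probability at most $e^{-r/2}\le N^{-25}$. When both hold,
$$Q(x)\le\tilde Q(g)\le4N,\qquad\|y-x\|_1\le D. \tag{5.4}$$

It remains to bound $\tilde Q(z)$ from below. Put $v_a=\tilde Q^{1/2}e_a$, so that $\sum_a|v_a|^2=N$. Minkowski's inequality and (5.1) give
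$$\sum_a|v_a|\ge\big(\mathbb E\|\tilde Q^{1/2}g\|_1^2\big)^{1/2}\ge\kappa N .$$
For a subspace $F$ of dimension at most $B$, we have $\sum_a|P_Fv_a|^2\le BN/r$, hence $\sum_a|P_Fv_a|\le\kappa N/2$. The numbers $\operatorname{dist}(v_a,F)$ thus have mean at least $\kappa/2$ and mean square at most $1$. By Cauchy–Schwarz, a proportion at least $\kappa^2/16$ of them are at least $\kappa/4$.

Call $l$ *good* if $v_{a_l}$ is at distance at least $\kappa/4$ from the span of $v_{a_1},\dots,v_{a_{l-1}}$. Given the earlier indices, this has probability at least $\kappa^2/16$.

Now fix all the indices. For good $l$, the coordinate of $\tilde Q^{1/2}z$ along the $l$-th Gram–Schmidt vector is $\sigma_l$ times this distance, plus a function of the later signs. Reveal the signs in reverse order. Each such coordinate has modulus at least $\kappa/4$ with conditional probability at least $1/2$. If $X$ counts these successes, then
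$$\mathbb E2^{-X}\le\mathbb E(3/4)^{\#\{l\text{ good}\}}\le(1-\kappa^2/64)^B .$$
Hence $X\ge\kappa^2B/128$, except with probability at most $e^{-\kappa^2B/128}\le N^{-25}$. In that case $\tilde Q(z)\ge\kappa^4B/2048$, so $\tilde Q(\beta z)\ge100N$. With (5.4), we obtain
$$Q(y)^{1/2}\ge\tilde Q(y)^{1/2}\ge10\sqrt N-2\sqrt N\ge4Q(x)^{1/2}.\qquad\square$$

### 5.3. A basis that defeats every system of weights

Given vectors $y_1,\dots,y_N$ and weights $u\in(0,\infty)^N$, put
$$Y_j=\operatorname{span}(y_1,\dots,y_j),\qquad Q_j^u(x)=\min_{v\in Y_{j-1}}\sum_au_a(x_a-v_a)^2 .$$
The matrix of the quadratic form $Q_j^u$ has range $Y_{j-1}^\perp$.

**Proposition 5.3.** — *For large $N$ there is a basis $y_1,\dots,y_N$ such that:*

(a) *all square minors of $(y_1,\dots,y_N)$ have modulus at least $8^{-N^2}$, and $|y_j|\le N$ for all $j$;*

(b) *the $\ell^1$-distance from $y_j$ to $Y_{j-1}$ is at least $N/200$ for all $j\le N/2$;*

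(c) *for every $u\in(0,\infty)^N$ there are $j\in(N/4,N/2]$ and $x$ with $\|y_j-x\|_1\le D$ and $Q_j^u(x)\le Q_j^u(y_j)/4$.*

*Proof.* — Take the $y_j$ independent, with law (5.2) for $N/4<j\le N/2$ and standard Gaussian otherwise.

*Property (a).* Condition on the non-Gaussian parts. The modulus of a minor is the product of the distances from its columns to the spans of the preceding ones. Each distance is below $8^{-N}$ with probability at most $8^{-N}$. There are at most $4^N$ minors, so the bound on minors fails with probability at most $N2^{-N}$. The norm bounds hold with probability tending to $1$, since $\|\beta z\|_1\le D=o(N)$.

*Property (b).* Some best $\ell^1$-approximation of $y_j$ from $Y_{j-1}$ interpolates $y_j$ on a set $A$ of $j-1$ coordinates. Fix $A$, and condition on the earlier vectors, the non-Gaussian parts and $y_j|_A$. The other $k\ge N/2$ coordinates of the interpolation residual then have a joint density bounded by $1$. The $\ell^1$-ball of radius $N/200$ in $\mathbb R^k$ has volume
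$$(N/100)^k/k!\le(e/50)^k\le4^{-N}.$$
Summing over $A$ and $j$ shows that (b) fails with probability at most $N2^{-N}$.

*Property (c) on a grid.* With probability tending to $1$, the space $Y_{N/4}^\perp$ satisfies (5.1). Condition on vectors $y_1,\dots,y_{N/4}$ for which it does. For fixed $u$, apply Lemma 5.2 successively to $Q_j^u$ and $y_j$, for $N/4<j\le N/2$. The probability that (5.3) fails at every step is at most $N^{-6N}$.

The grid $\mathcal G=\{2^l:l=0,\dots,N^4\}^N$ has at most $N^{5N}$ elements. We can therefore fix a basis satisfying (a) and (b), such that (5.3) holds at some step for each $u\in\mathcal G$.

*Property (c) in general.* Relabel the coordinates so that $u_1\ge\cdots\ge u_N$, and normalize $u_N=1$. Form $\tilde u$, with $\tilde u_N=1$, by replacing each ratio $u_a/u_{a+1}$ by its minimum with $\Gamma=2^{N^3}$. Rounding $\tilde u$ down to powers of two gives an element of $\mathcal G$ and changes each form by a factor at most $2$. Hence there are $j$ and $x$ with $\|y_j-x\|_1\le D$ and
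$$Q_j^{\tilde u}(x)\le Q_j^{\tilde u}(y_j)/8. \tag{5.5}$$

Write $u^A=\prod_{a\in A}u_a$ and $A_0=\{1,\dots,j\}$. By the Gram and Cauchy–Binet formulas, $Q_j^u$ is a positive multiple of
$$G^u(v)=\sum_{|A|=j}\frac{u^A}{u^{A_0}}\,\det\big((y_1,\dots,y_{j-1},v)_A\big)^2 .$$
Each $u^A/u^{A_0}$ is a product of nonnegative integer powers of the ratios $u_{a+1}/u_a$. On passing from $u$ to $\tilde u$, it is therefore either unchanged, or at most $1/\Gamma$ both before and after.

For $v=x$ or $v=y_j$ we have $|v|\le2N$, so Hadamard's inequality gives
$$|G^u(v)-G^{\tilde u}(v)|\le2^N(2N)^{2N}/\Gamma=o(64^{-N^2}).$$
By (a), the term $A=A_0$ gives $G^{\tilde u}(y_j)\ge64^{-N^2}$. For large $N$, (5.5) thus implies $G^u(x)\le G^u(y_j)/4$. □

### 5.4. Construction of the kernel

*Proof of Theorem 5.1.* — Fix the basis of Proposition 5.3 and its dual basis $(f_i)$. For small $\eta>0$, give $\mathcal H=\mathbb R^N$ the norm
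$$\|f\|^2=\sum_i\eta^{2i}\langle f,y_i\rangle^2 ,$$
so that $(\eta^{-i}f_i)$ is orthonormal. In the rest of the proof, the constants in $O(\cdot)$ may depend on $N$ and the basis, but not on $\eta$ or $\nu$.

Given $\nu$, take $j$ and $x$ from (c) with $u_a=1/\nu_a$. Put $n=N-j$ and $X=Y_j^\perp=\operatorname{span}(f_{j+1},\dots,f_N)$. Then
$$f_j+X=\{p\in Y_{j-1}^\perp:\langle p,y_j\rangle=1\}.$$

By (b) and $\ell^1$–$\ell^\infty$ duality, this affine space contains a vector $p^*$ with $\|p^*\|_\infty\le200/N$. Consider the linear map that fixes $X$, sends $f_j$ to $f_j-p^*\in X$, and sends $f_i$ to $0$ for $i<j$. It has rank $n$, and it shows that
$$0<c_n\le\eta^{-j}\big(200/N+O(\eta)\big). \tag{5.6}$$

Let $P_X^\nu$ be the $L^2(\nu)$-orthogonal projection onto $X$, and put $p=f_j-P_X^\nu f_j$. This is the element of $f_j+X$ of least $L^2(\nu)$-norm. By duality,
$$Q_j^u(v)=\max\{\langle p',v\rangle^2:\ p'\in Y_{j-1}^\perp,\ \|p'\|_\nu\le1\}.$$
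Hence $\|p\|_\nu^2=1/Q_j^u(y_j)$, and $\langle p,x\rangle^2\le Q_j^u(x)/Q_j^u(y_j)\le1/4$. It follows that $\langle p,y_j-x\rangle\ge1/2$, so
$$\|p\|_\infty\ge1/(2D). \tag{5.7}$$

If $\mathcal E_n(\nu)\ge Nc_n$, there is nothing to prove. Otherwise $\mathcal E_n(\nu)=O(\eta^{-j})$, and
$$\|f_i-P_nf_i\|_\infty\le\eta^i\mathcal E_n(\nu)=O(\eta)\qquad\text{for }i>j .$$
For small $\eta$, the range of the $L^2(\nu)$-orthogonal projection $P_n$ thus has a basis within $O(\eta)$ of $(f_i)_{i>j}$.

By (a), no nonzero element of $X$ vanishes at $n$ points, so all maximal minors of $(f_i)_{i>j}$ are nonzero. In Jacobi's formula, the perturbation of the basis changes each interpolation projection by $O(\eta)$ and each weight by a factor $1+O(\eta)$. Hence $P_n=P_X^\nu+O(\eta)$, uniformly in $\nu$. By (5.7),
$$\mathcal E_n(\nu)\ge\eta^{-j}\|f_j-P_nf_j\|_\infty\ge\eta^{-j}\big(1/(2D)-O(\eta)\big).$$
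For $\eta$ small enough, independently of $\nu$, comparison with (5.6) gives $\mathcal E_n(\nu)/c_n\ge N/(800D)$. Since $D$ is at most an absolute constant times $\sqrt{N\log N}$, the theorem follows. □

*Remark 5.4.* — With $\varepsilon=1/\log N$, Theorem 4.1 gives $\mathcal E_n(\nu)\le C\sqrt{N\log N}\,c_n$ for all $n<N$. On $N$ points, the best factor without oversampling is therefore $\sqrt N$ up to a factor of order $\sqrt{\log N}$ on either side. We do not know whether the exponent $1+\varepsilon$ in (4.1) can be replaced by $1$.

## 6. Application to Gaussian process models

Let $Y$ be a centered Gaussian process with covariance kernel $T_{\mathcal H}$, and write $Y_s$ for $Y_{\gamma s}$. On the data set, the truncated conditional mean of [5, Section 6] is
$$Z_s^{(m)}=\sum_{j\le m}\phi_j(s)\int_{\mathcal S}\phi_j(t)Y_t\,d\nu(t).$$
Proposition 6.4 of [5] concerns its integrated mean square error. With our measures, the maximal mean square error is controlled as well.

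**Corollary 6.1.** — *Let $\nu$ be as in Theorem 4.1 and let $n\le m$. Let $\xi_1,\dots,\xi_n$ be any elements of the Gaussian Hilbert space of $Y$, and let each $\hat Y_s$ be a measurable function of them. Then*
$$\max_s\mathbb E\big(Y_s-Z_s^{(m)}\big)^2\le\frac{260}\varepsilon\,\varrho_{m,n}^{1+\varepsilon}\,\sup_s\mathbb E\big(Y_s-\hat Y_s\big)^2 .$$

*Proof.* — The isometry between $\mathcal H$ and the Gaussian Hilbert space sends $K_s$ to $Y_s$. By (2.2), the left side equals $\mathcal E_m(\nu)^2$. The best predictor of $Y_s$ from the $\xi_i$ is its orthogonal projection onto their span, so the supremum on the right is at least $c_n^2$. Apply (4.1). □

## 7. Example of a logarithmic loss

### 7.1. The problem

Let $\mathcal S=\{-1,1\}^{\mathbb N}$, with its uniform probability measure $\nu_0$, and let the data be point values. We show that the summability condition in Theorem 4.2 is necessary, even for the weaker bound by $c_n^2$.

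**Theorem 7.1.** — *Let $(\ell_k)$ be positive and nondecreasing, with $\sum_k1/(k\ell_k)=\infty$. For $i\ge2$, choose integers $1\le q_i\le2^{i-2}$, and put $m_i=2^i-1$ and $n_i=2^i-q_i$. There is a continuous kernel on $\mathcal S$ such that every admissible probability measure $\nu$ that is not singular with respect to $\nu_0$ satisfies*
$$\limsup_{i\to\infty}\frac{\mathcal E_{m_i}(\nu)^2}{\ell_{m_i+1}\,\varrho_{m_i,n_i}\,c_{n_i}^2}=\infty .$$

The choice $q_i=1$ gives $m_i=n_i$, and $q_i=2^{i-2}$ gives proportional oversampling. In both regimes, $\ell_k=\log^p(ek)$ can be achieved for all kernels exactly when $p>1$. In particular, the measure of Theorem 4.1 must in general be singular.

### 7.2. The kernel

By condensation and the Abel–Dini theorem, there are numbers $R_i>0$ with $R_i/\ell_{2^i}\to\infty$ and $\sum_i1/R_i=\infty$. Put $d_i=2^{i-1}-q_i\ge2^{i-2}$, and consider the disjoint sets
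$$A_i=\{s:\ s_1=\cdots=s_{i-1}=1,\ s_i=-1\}.$$

Start with the space $\mathcal H_1$ having orthonormal basis $1,s_1$. At stage $i\ge2$, choose two consecutive finite blocks of coordinates $I_i$ and $J_i$, placed after $i$ and after all earlier blocks, with $|J_i|=q_i$. Take $I_i$ long enough that there is an odd map $\zeta_i$ from $\{-1,1\}^{I_i}$ onto a $1/2$-net of the unit sphere of $\mathbb R^{d_i}$. Let $\mathcal H_i$ consist of the functions
$$a_i\mathbf 1_{A_i}(s)\langle\zeta_i(s),v\rangle+b_i\sum_{l\in J_i}\alpha_ls_l,\qquad v\in\mathbb R^{d_i},\ \alpha\in\mathbb R^{J_i}, \tag{7.1}$$
with squared norm $|v|^2+|\alpha|^2$, where $b_i^2=a_i^2/(R_id_i)$.

The spaces $\mathcal H_i$ are mutually orthogonal in $L^2(\nu_0)$, and $\mathcal H_{\le i}=\mathcal H_1\oplus\cdots\oplus\mathcal H_i$ has dimension $2^i$. Choose the $a_i>0$ successively, so small that
$$\|h\|_\infty\ge a_i\|h\|\quad(h\in\mathcal H_{\le i-1}),\qquad\sum_{l>i}(a_l^2+q_lb_l^2)\le b_i^2/i. \tag{7.2}$$
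Then $\mathcal H=\bigoplus_i\mathcal H_i$ is a reproducing kernel Hilbert space with a continuous kernel.

### 7.3. The lower bound

*Proof of Theorem 7.1.* — Write $m=m_i$ and $n=n_i$. Retaining $\mathcal H_{\le i-1}$ and the $v$-part of $\mathcal H_i$ uses $n$ dimensions, so by (7.2),
$$c_n^2\le2q_ib_i^2. \tag{7.3}$$

Some unit vector $v$ satisfies $\int_{A_i}\langle\zeta_i,v\rangle^2d\nu\le\nu(A_i)/d_i$. The corresponding function (7.1), together with all the $\mathcal H_l$ for $l>i$, spans a closed subspace of codimension $m$. Bounding the compression of $L_\nu$ to this subspace by its trace gives
$$\lambda_{m+1}(\nu)\le b_i^2\big(R_i\nu(A_i)+1/i\big).$$
Since $\sum\nu(A_i)\le1$ and $\sum1/R_i=\infty$, there is a subsequence along which
$$\lambda_{m+1}(\nu)=o(b_i^2). \tag{7.4}$$

Choose a unit vector $h\in\mathcal H_{\le i}$ orthogonal to $\phi_1,\dots,\phi_m$. Write it as the sum of $h'\in\mathcal H_{\le i-1}$ and a function (7.1) with coefficients $(v,\alpha)$. We claim that $|\alpha|\to0$ along the subsequence.

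Since $\nu$ is not singular, $\nu\ge\delta\mathbf 1_Z\nu_0$ for some $\delta>0$ and some $Z$ with $\nu_0(Z)>0$. Let $\mathcal F_i$ be generated by the coordinates preceding $J_i$. Given $\mathcal F_i$, the function $h$ is a constant plus a Rademacher sum. The Paley–Zygmund inequality and symmetry give
$$\nu_0\big(|h|\ge b_i|\alpha|/2\ \big|\ \mathcal F_i\big)\ge3/32 .$$
By martingale convergence, for large $i$ we have $\nu_0(Z|\mathcal F_i)\ge31/32$ on a set of measure at least $\nu_0(Z)/2$. Therefore
$$\|h\|_\nu^2\ge\frac{\delta\,\nu_0(Z)}{128}\,b_i^2|\alpha|^2 .$$
Together with (2.3) and (7.4), this proves the claim.

Flipping the coordinates in $I_i$, or those in $J_i$, changes the sign of one term of (7.1) and leaves the rest of $h$ unchanged. With (7.2) and the net property, this gives
$$\|h\|_\infty\ge\max\big(a_i\|h'\|,\ a_i|v|/2\big).$$
Hence $\mathcal E_m(\nu)^2\ge a_i^2(1-|\alpha|^2)/5\ge a_i^2/10$ for large $i$ in the subsequence. By (7.3),
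$$\frac{\mathcal E_m(\nu)^2}{c_n^2}\ge\frac{R_id_i}{20q_i}\ge\frac{R_i}{80}\,\varrho_{m,n}.$$
Since $R_i/\ell_{m+1}\to\infty$, the theorem follows. □

## Bibliography

[1] Ben-Tal (A.) and Teboulle (M.). — A geometric property of the least squares solution of linear equations, Linear Algebra Appl., 139, p. 165-170 (1990).

[2] Bhaskara (A.), Mahabadi (S.) and Vakilian (A.). — Tight bounds for volumetric spanners and applications, Advances in Neural Information Processing Systems, 36 (2023).

[3] Binev (P.), Cohen (A.), Dahmen (W.), DeVore (R.), Petrova (G.) and Wojtaszczyk (P.). — Convergence rates for greedy algorithms in reduced basis methods, SIAM J. Math. Anal., 43(3), p. 1457-1472 (2011).

[4] Fischer (S.) and Steinwart (I.). — Sobolev norm learning rates for regularized least-squares algorithms, J. Mach. Learn. Res., 21 (2020).

[5] Gauthier (B.) and Bay (X.). — Spectral approach for kernel-based interpolation, Ann. Fac. Sci. Toulouse Math., 21(3), p. 439-479 (2012).

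[6] Ismagilov (R. S.). — On n-dimensional diameters of compacts in a Hilbert space, Funct. Anal. Appl., 2, p. 125-132 (1968).

[7] Janz (D.), Akhavan (A.) and Tsybakov (A. B.). — Maximum effective dimension and information gain, arXiv:2608.24450 (2026).

[8] Kashin (B. S.). — Diameters of some finite-dimensional sets and classes of smooth functions, Math. USSR Izv., 11, p. 317-333 (1977).

[9] Kiefer (J.) and Wolfowitz (J.). — The equivalence of two extremum problems, Canad. J. Math., 12, p. 363-366 (1960).

[10] Krieg (D.), Pozharska (K.), Ullrich (M.) and Ullrich (T.). — Sampling recovery in $L_2$ and other norms, Math. Comp., published online (2025).

[11] Krieg (D.) and Ullrich (M.). — Function values are enough for $L_2$-approximation: Part II, J. Complexity, 66 (2021).

[12] Lewis (D. R.). — Finite dimensional subspaces of $L_p$, Studia Math., 63, p. 207-212 (1978).

[13] Lin (G.), Nagarajan (C.), Rajaraman (R.) and Williamson (D. P.). — A general approach for incremental approximation and hierarchical clustering, SIAM J. Comput., 39(8), p. 3633-3669 (2010).

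[14] Neumayer (S.), Pozharska (K.) and Ullrich (T.). — Greedy sampling designs via reduced basis methods: optimal recovery in the uniform norm, arXiv:2609.01578 (2026).

[15] Neumayer (S.) and Ullrich (T.). — A sharp bound for sampling widths in the uniform norm: kernel D-optimal designs and oversampling, arXiv:2609.15556 (2026).

[16] Pisier (G.). — The Volume of Convex Bodies and Banach Space Geometry, Cambridge University Press (1989).

[17] Pozharska (K.) and Ullrich (T.). — A note on sampling recovery of multivariate functions in the uniform norm, SIAM J. Numer. Anal., 60(3), p. 1363-1384 (2022).

[18] Sen (P.). — Achieving the Han-Kobayashi inner bound for the quantum interference channel by sequential decoding, arXiv:1109.0802 (2011).

[19] Takhanov (R.). — On the intrinsic dimensions of data in kernel learning, arXiv:2601.16139 (2026).
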